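# Nonconvex uniformly prox-regular Chebyshev sets and the critical resolvent of nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $\varepsilon>0$ we construct a bounded open convex set in $\ell^2$ whose complement is a Chebyshev set and whose boundary lies, at each of its points, between tangent spheres of radii $1$ and $1+\varepsilon$. The projection onto the complement is locally Lipschitz outside a compact set. Hence a uniformly prox-regular Chebyshev set need not be convex. We apply this to the resolvent $T_{t,\theta}$ of the zero bifunction on a set admitting generalized projections in a reflexive, smooth and strictly convex Banach space. If this resolvent is everywhere defined and single-valued, and $2t\theta\ne1$, then the set is convex. For $2t\theta=1$ the conclusion fails, even for $V$-uniformly prox-regular sets, whenever the space contains $\ell^2$ isometrically.

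**Keywords:** nonconvex equilibrium problems; $V$-uniformly prox-regular sets; Chebyshev sets; positive reach; generalized projection

**Mathematics Subject Classification:** 41A65, 46C05, 49J53

## 1. Introduction

Let $X$ be a reflexive, smooth and strictly convex real Banach space with duality mapping $J$, and put $V(x^*;y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2$. Given a nonempty closed set $K\subset X$, a bifunction $\varphi:K\times K\to\mathbb R$ and $\theta\ge0$, the nonconvex equilibrium problem is:

$$\text{Find } z\in K \text{ such that } \varphi(z,y)+\theta V(Jz;y)\ge0\quad\text{for all } y\in K. \tag{1.1}$$

For $\theta=0$ and convex data this is the problem of Blum and Oettli [5]. The nonconvex Hilbert space version is due to Bounkhel and Al-Sinan [7]. In [6], Bounkhel adapts the iteration of Takahashi and Zembayashi [16] to (1.1), with $K$ a $V$-uniformly prox-regular set. The iteration uses, for $t>0$, the resolvent

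$$T_{t,\theta}(u)=\Big\{z\in K:\ \varphi(z,y)+\theta V(Jz;y)+\tfrac1t\langle Jz-Ju,y-z\rangle\ge0\ \ \forall y\in K\Big\}. \tag{1.2}$$

The convergence theorems of [6] assume that $T_{t,\theta}$ is defined on all of $X$, and they restrict $t$ and $\theta$ so that it is single-valued. Can a nonconvex uniformly prox-regular set have such a resolvent? To isolate the role of $K$, take $\varphi\equiv0$. There are three cases.

1. If $2t\theta<1$, which is the range allowed in [6], an everywhere defined resolvent forces $K$ to be convex (Proposition 3.1).
2. If $2t\theta>1$ and generalized projections onto $K$ exist, a single-valued resolvent forces $K$ to be convex (Corollary 3.2).
3. If $2t\theta=1$, the resolvent is Alber's generalized projection [1]. In Hilbert space the question becomes: *is every uniformly prox-regular Chebyshev set convex?*

A set is Chebyshev if every point of the space has exactly one nearest point in it. Efimov and Stechkin [8] and Klee [12] asked whether such sets are convex in Hilbert space. They are convex if they are weakly closed [12], if the projection is continuous [2], or even if it has only countably many discontinuities (see [3]). Johnson [11], with a correction by Jiang [10], found a nonconvex example in an incomplete inner product space. Nonconvex Chebyshev sets in $\ell^2$ were constructed very recently in [13, Theorem 1.1], which is the closest earlier result.

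That theorem does not assert any prox-regularity, and we know of no earlier example with this property. By [14], uniform prox-regularity requires all discontinuities of the projection to stay at a fixed positive distance from the set. In infinite dimensions, smoothness of the boundary gives no such bound.

Our main result, Theorem 5.3, answers the question in case 3 in the negative. There is a Chebyshev set in $\ell^2$ whose complement is bounded and convex, with radii of curvature between $1$ and $1+\varepsilon$ in the sense of rolling balls. All discontinuities of its projection lie in a compact subset of a ball of radius $\varepsilon$. The value $\varepsilon=0$ is impossible, since the complement would then be a ball. The theorem also shows that "countably many" cannot be replaced by "a relatively compact set of" in the convexity criterion above.

The proof is independent of [13]. It produces a convex function with a compact set of slopes, each linear perturbation of which has exactly one minimizer on the unit sphere. Repairing defects by repeatedly adding dimensions is an idea of Johnson [11]. The first-index rule in Lemma 2.5 is a standard device of selection theory (compare [9]). The use of convex functions, inversion and farthest distances follows Klee [12], who credits inversion to Ficken, and Asplund [2]. The extension (4.1)–(4.2) is designed to add dimensions while changing slopes only within a small compact set.

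Section 2 contains definitions and preliminary lemmas. Section 3 treats the noncritical resolvents. Section 4 describes one step of the construction. In Section 5 we pass to the limit and prove the main results.

## 2. Preliminaries

The generalized projection $\pi_K(x^*)$ is the set of minimizers of $V(x^*;\cdot)$ on $K$. In Hilbert space it is the metric projection $P_K$, and $V(Ju;y)=|u-y|^2$. The distance to $K$ is denoted by $d_K$.

**Definition 2.1** (see [6])**.** A functional $u^*$ is a *$V$-proximal normal* to $K$ at $u\in K$ if, for some $a>0$, $\langle u^*,y-u\rangle\le aV(Ju;y)$ for all $y\in K$ near $u$. The closed set $K$ is *$V$-uniformly prox-regular with constant $r>0$* if every such normal satisfies
$$\langle u^*,y-u\rangle\le\frac{\|u^*\|}{2r}V(Ju;y)\quad\text{for all }y\in K.$$
In Hilbert space we then call $K$ *$r$-prox-regular*. This means that the open ball of radius $r$ centered at $u+r\nu$ misses $K$ whenever $\nu$ is a unit proximal normal at $u$.

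Besides standard convex analysis, we use two published results.

**Proposition 2.2.**

1. ([14, Theorem 4.1]) *If $K$ is a closed subset of a Hilbert space and $P_K$ is everywhere defined, single-valued and continuous on $\{0<d_K<r\}$, then $K$ is $r$-prox-regular.*
2. ([15], with Troyanski's renorming theorem) *The domain of a maximal monotone operator on a reflexive Banach space has convex closure.*

In a Hilbert space $E$, the closed unit ball is $\mathbb B_E$, or simply $\mathbb B$, and $B(x,r)$ is an open ball. We put
$$\Gamma(x)=1-|x|^2.$$
The Fenchel conjugate of $f$ is $f^*$, and $\iota_Q$ is the indicator function of $Q$. Affine functions are always continuous. The *faces* of a differentiable convex function $f$ are the sets
$$\Phi_f(\xi)=\{x:\nabla f(x)=\xi\}=\partial f^*(\xi).$$

**Lemma 2.3.** *Let $g$ be a convex $1$-Lipschitz function on a Hilbert space. Suppose that each $\partial g(u)$ contains exactly one unit vector $\tau(u)$. Then every set $K=\{g\ge R\}$ is Chebyshev, and $P_K(u)=u+(R-g(u))_+\tau(u)$.*

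*Proof.* Let $g(u)<R$. We have $d_K(u)\ge R-g(u)$ and $g(u+s\tau(u))=g(u)+s$ for $s\ge0$. So the stated point is a nearest point. For any nearest point $z$,
$$g(u)\ge g(z)-\langle\tau(z),z-u\rangle\ge R-|z-u|=g(u).$$
Equality gives $\tau(z)\in\partial g(u)$ and $\tau(z)=(z-u)/|z-u|$. Thus $\tau(z)=\tau(u)$, which determines $z$. □

**Definition 2.4.** Let $0<\gamma\le1/4$. A *$\gamma$-stage* $(E,f,Q,Z,O)$ consists of a separable Hilbert space $E$, a convex $C^1$ function $f:E\to\mathbb R$, a compact convex set $Q\subset\mathbb B_E$ containing $\nabla f(E)$, a closed set $Z\subset E$ and an open set $O\subset E$, such that
$$\Phi_f(\xi)\subset\{\Gamma>\gamma\}\quad\text{and}\quad\Phi_f(\xi)\cap O\ne\emptyset\qquad\text{for all }\xi\in Z.$$
We associate with it the ball $C=\{x\in E:\Gamma(x)\ge\gamma\}$.

**Lemma 2.5.** *For every $\gamma$-stage and $\varepsilon>0$ there are nonempty closed convex sets $P_i\subset C$, $i\ge1$, of diameter at most $\varepsilon$, with the following properties.*

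1. *If $\xi\in Z$, then some $P_i$ meets $\Phi_f(\xi)$. All the $P_i$ that do so lie in one ball contained in $O$ and of diameter at most $\varepsilon$.*
2. *If an affine function $L$ satisfies $L\le f$ on $C$, with equality somewhere in $C$, then equality holds at a point of some $P_i$.*

*Proof.* Write $O$ as a countable union of closed balls $B_j$ of diameter at most $\varepsilon$. Each $A_j=\nabla f(B_j)$ is closed, because $B_j$ is weakly compact and the graph of $\nabla f$ is sequentially weak–norm closed.

For each $j$, write the open set $\{x:\nabla f(x)\notin A_1\cup\dots\cup A_{j-1}\}$ as a countable union of closed balls $B'$, and take the sets $C\cap B_j\cap B'$. Also write $\{x:\nabla f(x)\notin Z\}$ as a countable union of closed balls of diameter at most $\varepsilon$, and take their intersections with $C$. Let $(P_i)$ list the nonempty sets of both kinds, with repetitions if necessary.

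Let $\xi\in Z$, and let $j$ be the least index with $\xi\in A_j$. A listed set can meet $\Phi_f(\xi)$ only if it is of the first kind with this index $j$. Every point of $\Phi_f(\xi)\cap B_j$ belongs to such a set. This proves (1).

For (2), let $L(c)=f(c)$ with $c\in C$. If $\nabla f(c)\notin Z$, then $c$ belongs to a set of the second kind. Otherwise $c$ is interior to $C$, so $L$ is the tangent of $f$ at $c$. Then $L=f$ on $\Phi_f(\nabla f(c))$, and (1) applies. □

## 3. Resolvents of nonconvex equilibrium problems in Banach spaces

In this section $X$ is as in the introduction, so $J$ is a strictly monotone bijection. The two inequalities in the next statement are hypotheses (H3) and (H5) of [6]. The proof is Minty's maximality argument; see [4] for monotone operators in the study of Chebyshev sets.

**Proposition 3.1.** *Suppose that, for some $\sigma\ge0$,*
$$\varphi(z,y)+\varphi(y,z)\le-\sigma\big[V(Jz;y)+V(Jy;z)\big]\quad(y,z\in K),\qquad \theta<\sigma+\frac1{2t}.$$
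*If $T_{t,\theta}(u)\neq\emptyset$ for all $u\in X$, then the range of $T_{t,\theta}$ has convex closure. If moreover $\varphi\equiv0$, then $K$ is convex.*

*Proof.* For $z\in K$, let $Az$ be the set of $z^*$ such that $\varphi(z,y)+\theta V(Jz;y)\ge\langle z^*,y-z\rangle$ for all $y\in K$. Then $z\in T_{t,\theta}(u)$ means $Ju\in Jz+tAz$. Hence $J+tA$ is onto, and $\operatorname{dom}A$ is the range of $T_{t,\theta}$. For $z^*\in Az$ and $y^*\in Ay$, adding the defining inequalities gives
$$\langle z^*-y^*,z-y\rangle\ge-2(\theta-\sigma)\langle Jz-Jy,z-y\rangle .$$
Put $c=\max\{0,2t(\theta-\sigma)\}<1$. The operator $M=(tA+cJ)/(1-c)$ is monotone, and $J+M=(J+tA)/(1-c)$ is onto.

Let $(y,y^*)$ be monotonically related to the graph of $M$. Choose $z$ and $z^*\in Mz$ with $Jz+z^*=Jy+y^*$. Then $\langle Jz-Jy,z-y\rangle\le0$, so $(y,y^*)=(z,z^*)$. Thus $M$ is maximal monotone, and Proposition 2.2(2) applies. If $\varphi\equiv0$, then $0\in Az$ for all $z\in K$, so $\operatorname{dom}A=K$. □

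For $\varphi\equiv0$, write $T^a=T_{t,\theta}$, where $a=2t\theta$. A point $z\in K$ belongs to $T^a(u)$ exactly when
$$2\langle Ju-Jz,y-z\rangle\le aV(Jz;y)\quad\text{for all }y\in K.\tag{3.1}$$
Since $V(Ju;y)-V(Ju;z)=V(Jz;y)-2\langle Ju-Jz,y-z\rangle$, we have $T^1=\pi_K\circ J$.

**Corollary 3.2.** *Let $\varphi\equiv0$ and $2t\theta\ne1$. If all values of $\pi_K$ are nonempty and all values of $T_{t,\theta}$ are singletons, then $K$ is convex.*

*Proof.* Proposition 3.1 covers $a<1$. Let $a>1$. Then $\emptyset\neq T^1(u)\subset T^a(u)$ for all $u$, so $T^1=T^a$. Given $z\in T^1(u)$, define $u'$ by $Ju'=Jz+a(Ju-Jz)$. By (3.1), $z\in T^a(u')=T^1(u')$, and hence $z\in T^{1/a}(u)$. So $T^{1/a}$ is everywhere defined, and Proposition 3.1 applies. □

## 4. Extension results

Fix a $\gamma$-stage $(E,f,Q,Z,O)$ and $0<\varepsilon\le\gamma/100$ such that $Q\subset(1-\varepsilon)\mathbb B_E$. We construct a new stage on $E'=E\oplus\ell^2$, identifying $E$ with $E\times\{0\}$.

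Take the sets $P_i$ of Lemma 2.5 and points $p_i\in P_i$. For $(y,v)\in\mathbb B_E\times\ell^2$ put
$$m_i(y)=1-\langle y,p_i\rangle,\qquad \alpha_i(y,v)=\frac{8v_i^2}{m_i(y)},\qquad \delta_i=\frac{2^{-i}\varepsilon}{6}.$$
We have $\frac12\max\{\gamma,\Gamma(y)\}\le m_i(y)\le2$, and each $\alpha_i$ is convex and continuous.

A *decomposition* of $(y,v)$ is a countable convex combination
$$y=\lambda c+\sum_i(a_iq_i+b_ir_i),\qquad c,r_i\in C,\quad q_i\in P_i,$$
such that
$$\alpha_i(y,v)\le a_i+b_i\Gamma(r_i)\quad\text{for all }i.\tag{4.1}$$
Its *cost* is
$$\lambda f(c)+\sum_i\big[a_if(q_i)+b_i(f(r_i)+\delta_i)\big].\tag{4.2}$$
Let $G(y,v)$ be the infimum of the costs, with $G=+\infty$ at points of $E'$ having no decomposition. A decomposition is *optimal* if its cost is $G(y,v)$ and equality holds in (4.1) for all $i$.

The terms $a_iq_i$ let a face that meets $P_i$ grow in the $i$th new direction. The terms $b_ir_i$ keep the slope of $G$ in that direction of order $\delta_i$.

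**Lemma 4.1.** *The function $G$ is proper, convex and lower semicontinuous. Every point of its domain has an optimal decomposition. We have $G(y,v)\ge f(y)$, and $G(y,0)=f(y)$ for $y\in C$. Every decomposition satisfies*
$$\Gamma(y,v)\ge\max\{\gamma/2,\ \lambda^2\Gamma(c)\}-\varepsilon.\tag{4.3}$$

*Proof.* The comparisons with $f$ follow from Jensen's inequality and the choice $\lambda=1$. Since $m_i(y)\le1-\langle y,q_i\rangle+\varepsilon$ and $\Gamma(r_i)\le2(1-\langle y,r_i\rangle)$,
$$\begin{aligned}|v|^2=\frac18\sum_i\alpha_im_i(y)&\le\frac12\sum_i\big[a_i(1-\langle y,q_i\rangle)+b_i(1-\langle y,r_i\rangle)\big]+\varepsilon\\&=\frac12\big[\Gamma(y)-\lambda(1-\langle y,c\rangle)\big]+\varepsilon .\end{aligned}$$
Now $\Gamma(y)\ge\gamma$, and both $\Gamma(y)$ and $1-\langle y,c\rangle$ are at least $\lambda\Gamma(c)$. This gives (4.3).

Define $\hat f(s,sc)=sf(c)$ for $s\ge0$ and $c\in C$, and $\hat f=+\infty$ elsewhere in $\mathbb R\times E$. This function is sublinear and is continuous on its closed domain, so it is weakly lower semicontinuous.

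Use the variables $(y,v)\in C\times\mathbb B_{\ell^2}$, $\hat q_i=a_i(1,q_i)$ and $\hat r_i=b_i(1,r_i)$, with $a_i,b_i\in[0,1]$. The quantity $b_i\Gamma(r_i)$ is a continuous concave function of $\hat r_i$. Hence (4.1) defines a convex set that is compact in the product of the weak topologies. On it consider
$$\hat f\Big((1,y)-\sum_{i\le N}(\hat q_i+\hat r_i)\Big)+\sum_{i\le N}\big[\hat f(\hat q_i)+\hat f(\hat r_i)+\delta_ib_i\big].$$
These functions are convex, lower semicontinuous and nondecreasing in $N$. Their supremum is (4.2) when the variables come from a decomposition, and is $+\infty$ otherwise. Therefore $G$ is convex and lower semicontinuous, and the infimum is attained.

To get equality in (4.1), multiply each pair $(a_i,b_i)$ by a suitable factor in $[0,1]$ and merge the removed mass with $\lambda c$. This does not increase the cost. □

Let $L$ be affine on $E$ with $L\le f$ on $C$, and put $\eta=f-L$. Define
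$$d_i=\min\Big\{\min_{P_i}\eta,\ \inf_{r\in C}\frac{\eta(r)+\delta_i}{\Gamma(r)}\Big\},\qquad \Psi_L(y,v)=L(y)+\sum_id_i\alpha_i(y,v).\tag{4.4}$$
Then $0\le d_i\le\eta(0)+\delta_i$, and $d_i=0$ exactly when $\eta$ vanishes somewhere on $P_i$.

We call $L$ a *multiplier* of an affine function $L'$ on $E'$ if $L'\le\Psi_L$ on $\mathbb B_E\times\ell^2$. Each $d_i$ is a $(1/\gamma)$-Lipschitz function of $L$ for the uniform norm on $C$. So this relation is preserved when $L$ and $L'$ converge uniformly on bounded sets.

**Lemma 4.2.** *Every affine $L'\le G$ has a multiplier. If $L$ is a multiplier of $L'$, then every optimal decomposition satisfies*
$$G(y,v)-L'(y,v)\ge\lambda\eta(c).\tag{4.5}$$
*If in addition $G(y,v)=L'(y,v)$, then*
$$\lambda\eta(c)=0,\qquad a_i\eta(q_i)=a_id_i,\qquad b_i(\eta(r_i)+\delta_i)=b_id_i\Gamma(r_i),\tag{4.6}$$
*and, with $\kappa_i=v_i/m_i(y)$,*
$$L'(y',v')=L(y')+8\sum_id_i\big(2\kappa_iv_i'-\kappa_i^2m_i(y')\big)\qquad(|y'|\le1,\ v'\in\ell^2).\tag{4.7}$$

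*Proof.* Let $\mathcal A\subset\mathbb R\times E\times\mathbb R$ consist of the triples
$$\Big(1-\sum_i(a_i+b_i),\ y-\sum_i(a_iq_i+b_ir_i),\ \rho\Big)$$
with
$$\rho\le L'(y,v)-\sum_i\big[a_if(q_i)+b_i(f(r_i)+\delta_i)\big].$$
Here $(y,v)\in\mathbb B_E\times\ell^2$, $q_i\in P_i$, $r_i\in C$, and the weights are nonnegative, summable and satisfy (4.1). The variables of the preceding proof show that $\mathcal A$ is convex. Since $L'\le G$, it misses the open convex cone
$$\mathcal C=\{(s,sc,\rho):s>0,\ c\in\operatorname{int}C,\ \rho>sf(c)\}.$$

Hence some continuous linear functional $\mu\rho-\psi(s,z)$ is positive on $\mathcal C$ and nonpositive on $\mathcal A$. We have $(1,0,L'(0))\in\mathcal A$, and $(1,0,\rho)\in\mathcal C$ for large $\rho$. Thus $\mu>0$, and we may take $\mu=1$. Then $L=\psi(1,\cdot)$ satisfies $L\le f$ on $C$, and
$$L'(y,v)\le L(y)+\sum_i\big[a_i\eta(q_i)+b_i(\eta(r_i)+\delta_i)\big]$$
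for all the above choices. Taking the infimum with $(y,v)$ fixed gives $L'\le\Psi_L$.

For any multiplier, the cost of a decomposition equals
$$L(y)+\lambda\eta(c)+\sum_i\big[a_i\eta(q_i)+b_i(\eta(r_i)+\delta_i)\big].$$
By (4.1) and (4.4), this is at least $\Psi_L(y,v)+\lambda\eta(c)$, which proves (4.5).

In the case of equality we obtain (4.6) and $\Psi_L(y,v)=L'(y,v)$. Since $|y|<1$, the function $L'$ is then the tangent of $\Psi_L$ at $(y,v)$. Termwise differentiation gives (4.7). It is valid because the $d_i$ are bounded and $m_i\ge\gamma/2$. □

In the equality case, let $k$ be the $\ell^2$-component of $\nabla L'$. Formulas (4.6) and (4.7), with equality in (4.1), give
$$k_i=16d_i\kappa_i,\qquad k_iv_i=2d_i\alpha_i,\qquad a_i\le\alpha_i\le a_i+b_i,\qquad b_i\le\frac{d_i}{\delta_i}\alpha_i.\tag{4.8}$$
For $|y|<1$ and $v,k\in\ell^2$, define the lower semicontinuous function
$$\Theta(y,v,k)=\sum_i\Big(\alpha_i(y,v)+\frac{|k_iv_i|}{2\delta_i}\Big)\in[0,+\infty].$$

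**Lemma 4.3.** *For every $\xi'=(\zeta,k)\in E'$, the set $\partial G^*(\xi')$ contains a point $(y,v)$ with $\Theta(y,v,k)\ge1$.*

*Proof.* Put $L'=\langle\xi',\cdot\rangle-G^*(\xi')$ and take a multiplier $L$. The set $\partial G^*(\xi')=\{G=L'\}$ is nonempty, because $G$ has bounded domain. By (4.8), every optimal decomposition of a point of this set satisfies $\Theta\ge1-\lambda$. It suffices to find one with $\lambda=0$.

Start with such a decomposition of $(y,v)$, and suppose $\lambda>0$. Then $\eta(c)=0$. By Lemma 2.5(2), there are $j$ and $q\in P_j$ with $\eta(q)=0$. Put $I=\{i:d_i>0\}$ and $s_0=\lambda\gamma/4$. Note that $j\notin I$ and $s_0m_i(q)\le\lambda m_i(c)$. Since $m_i$ is affine, the order-preserving map
$$(s_i)_{i\in I}\mapsto\Bigg(\frac{s_0m_i(q)+\sum_{l\in I}s_l\big(a_lm_i(q_l)+b_lm_i(r_l)\big)}{m_i(y)}\Bigg)_{i\in I}$$
sends $[0,1]^I$ into itself. By Tarski's theorem it has a fixed point $(s_i)$. Set
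$$S=s_0+\sum_{l\in I}s_l(a_l+b_l),\qquad \bar y=\frac1S\Big(s_0q+\sum_{l\in I}s_l(a_lq_l+b_lr_l)\Big).$$
Then $m_i(\bar y)=s_im_i(y)/S$ for $i\in I$.

Put $\bar v_i=\kappa_im_i(\bar y)$ for $i\in I$, so that $\alpha_i(\bar y,\bar v)=s_i\alpha_i(y,v)/S$. Choose $\bar v_j$ with $\alpha_j(\bar y,\bar v)=s_0/S$, and let the other coordinates vanish. The formula for $\bar y$ is then a decomposition of $(\bar y,\bar v)$ with $\lambda=0$ and equality in (4.1). By (4.6) its cost is $\Psi_L(\bar y,\bar v)$, which equals $L'(\bar y,\bar v)$ by (4.7). So it is optimal, and $G=L'$ at $(\bar y,\bar v)$. □

Let $(e_i)$ be the standard basis of $\ell^2$ and let $(o_i)$ be dense in $\mathbb B_E$. Put
$$D=\Big\{\sum_i\delta_i(s_ip_i+s_i'o_i+s_i''e_i):\ s_i,s_i',s_i''\in[-1,1]\Big\}.$$
This set is compact, convex and symmetric. It lies in $\frac\varepsilon2\mathbb B_{E'}$ and has dense linear span in $E'$. We also need the open set
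$$U=\{(y,v):\ \Gamma(y)>2\gamma,\ |v|<\Gamma(y)^2/100\}.$$

**Lemma 4.4.** *The function $G$ is subdifferentiable on $U$. Let an affine $L'$ support $G$ at $(y,v)\in U$, and let $L$ be a multiplier of $L'$. For every optimal decomposition of $(y,v)$, the function $L$ is the tangent of $f$ at $c$, and*
$$1-\lambda\le\frac{128|v|^2}{\Gamma(y)^2},\qquad \nabla L'-\nabla f(c)\in D.$$

*Proof.* Write $\beta=\Gamma(y)$, so that $\sum\alpha_i\le16|v|^2/\beta$. The choice $c=r_i=y$, $a_i=0$, $b_i=\alpha_i/\beta$ is a decomposition. Thus $G$ is bounded above on $U$, and hence subdifferentiable there.

For an optimal decomposition, let $I=\{i:b_i>0,\ \Gamma(r_i)<\beta/8\}$. Then
$$\mu:=\sum_ia_i+\sum_{i\notin I}b_i\le\frac8\beta\sum_i\alpha_i\le\frac{128|v|^2}{\beta^2}\le\frac\beta8 .$$
The point $\bar c=(\lambda c+\sum_{i\in I}b_ir_i)/(1-\mu)$ of $C$ satisfies $|\bar c-y|\le2\mu$. Therefore $\Gamma(\bar c)\ge\beta/2$.

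Suppose that $I\ne\emptyset$, and put $d=\sup_{i\in I}d_i<\infty$. By (4.6), $\eta(r_i)+\delta_i\le d\beta/8$ for $i\in I$. In particular $d>0$. Since $\lambda\eta(c)=0$, convexity gives $\eta(\bar c)\le d\beta/8$. Testing (4.4) with $\bar c$ yields $d_i\le d/2$ for all $i\in I$, a contradiction.

Hence $I=\emptyset$, $\mu=1-\lambda$ and $\bar c=c$. So $c$ is interior to $C$ and $\eta(c)=0$, which means that $L$ is tangent at $c$. Testing (4.4) with $c$ gives $d_i\le2\delta_i/\beta$, while $|\kappa_i|\le\beta/50$. By (4.7),
$$\nabla L'-\nabla f(c)=\sum_i\big(8d_i\kappa_i^2\,p_i+16d_i\kappa_i\,e_i\big)\in D.\qquad\square$$

Now define
$$Z'=Q+D,\qquad Q'=Q+2D,\qquad f'=\Big(G^*+\frac\varepsilon2|\cdot|^2+\iota_{Q'}\Big)^*.$$
As the conjugate of a strongly convex function, $f'$ is $C^1$. Its gradient lies in $Q'\subset\mathbb B_{E'}$. Put $z(x)=x-\varepsilon\nabla f'(x)$, let $k(x)$ be the $\ell^2$-component of $\nabla f'(x)$, and define the open set
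$$O'=\{x\in E':\ |z(x)|<1,\ \Theta(z(x),k(x))>1-\varepsilon\}.$$

**Proposition 4.5.** *The tuple $(E',f',Q',Z',O')$ is a $(\gamma/4)$-stage. Moreover:*

1. *If $\nabla f'(x)\in Z'$, then $\nabla f'(x)\in\partial G(z(x))$ and $f'(x)=G(z(x))+\frac\varepsilon2|\nabla f'(x)|^2$.*
2. *If $x+\varepsilon\mathbb B\subset U$, then $\nabla f'(x)\in Z'$.*
3. *$|f'(y,v)-f(y)|\le3\gamma$ on $\mathbb B_{E'}$.*

*Proof.* If $\xi\in Z'$, then $\xi+D\subset Q'$, so the normal cone to $Q'$ at $\xi$ is $\{0\}$. As $G^*$ is finite and continuous, the sum rule gives
$$\Phi_{f'}(\xi)=\partial G^*(\xi)+\varepsilon\xi\qquad(\xi\in Z').\tag{4.9}$$
This and Fenchel's equality prove (1). By (4.3), $\Gamma\ge\gamma/2-4\varepsilon>\gamma/4$ on the set (4.9). By Lemma 4.3, this set meets $O'$. Hence we have a $(\gamma/4)$-stage.

For (2), use the proximal point of $x$ to write $x=z+\varepsilon\xi$ with $\xi\in\partial G(z)$. By Lemma 4.4 there is $\xi_0\in\partial G(x)\subset Z'$. Monotonicity gives $|\xi|\le|\xi_0|\le1$. Thus $z\in U$ and $\xi\in Z'$, and (4.9) gives $\xi=\nabla f'(x)$.

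For (3), note that $G^*\le f^*$ on $E$. Testing the conjugate defining $f'$ with $\nabla f(y)$ gives $f'(y,v)\ge f(y)-\varepsilon/2$. Conversely, choose $y_0\in C$ with $|y-y_0|\le\gamma$. Then $f'(y_0,0)\le G(y_0,0)=f(y_0)$. Both $f$ and $f'$ are $1$-Lipschitz, and $|k(x)|\le\varepsilon$ for all $x$. Hence $f'(y,v)\le f(y)+2\gamma+\varepsilon$. □

## 5. Convergence results and the main theorem

Fix $0<\varepsilon_0\le1/100$, and put $\gamma_n=4^{-n}$ and $\varepsilon_n=8^{-n}\varepsilon_0$ for $n\ge1$. Start from the $\gamma_1$-stage $(\mathbb R,0,\{0\},\emptyset,\emptyset)$ and apply Section 4 repeatedly, with $\varepsilon=\varepsilon_n$ at the $n$th step. We obtain $\gamma_n$-stages $(H_n,f_n,Q_n,Z_n,O_n)$ with
$$H_{n+1}=H_n\oplus\ell^2,\qquad Q_n\subset Q_{n+1}\subset Q_n+\varepsilon_n\mathbb B.$$
The objects used to pass from $n$ to $n+1$ are denoted by $G_n$, $U_n$, $z_n$ and $P_{n,i}$.

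Let $H$ be the completion of $\bigcup H_n$, and let $\Pi_n$ be the orthogonal projection onto $H_n$. The closure $Q$ of $\bigcup Q_n$ is a compact convex subset of $\varepsilon_0\mathbb B$. By Proposition 4.5(3), $f_n\circ\Pi_n$ converges uniformly on $\mathbb B$ to a convex function $F$.

If $h_Q$ is the support function of $Q$, then $F(x)-F(x')\le h_Q(x-x')$ on $\mathbb B$. The formula $\inf_{x'\in\mathbb B}[F(x')+h_Q(x-x')]$ therefore extends $F$ to a Lipschitz convex function on $H$ with
$$\partial F(x)\subset Q\quad\text{for all }x\in H.\tag{5.1}$$

A *step* from $x_{n+1}\in H_{n+1}$ is possible when $\nabla f_{n+1}(x_{n+1})\in Z_{n+1}$. It consists of choosing an optimal decomposition of $(y_n,v_n):=z_n(x_{n+1})$ and setting $x_n=c$ and $\mu_n=1-\lambda$. A *descent* is a sequence of consecutive steps. We regard $v_n$ as a vector of $H_{n+1}\ominus H_n$. Every step satisfies
$$|x_{n+1}-x_n-v_n|\le2\mu_n+\varepsilon_n.\tag{5.2}$$

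**Lemma 5.1.** *Let $\bar x\in H$, $\rho,M>0$ and $S_n\subset H_n$, and let $\omega_n\ge0$ be summable. Suppose that, for all large $n$, a step is possible from each $x_{n+1}\in S_{n+1}$ with $|x_{n+1}-\bar x|\le\rho$. Suppose also that every such step satisfies*
$$\mu_n\le M|v_n|^2+\omega_n,\qquad\text{and}\qquad x_n\in S_n\ \text{ if }\mu_n<1.$$
*Then for each sufficiently small $s>0$ there is an index $n(s)$, which may be taken arbitrarily large, with the following property. Every descent from $x_N\in S_N$, where $N\ge n(s)$ and $|x_N-\bar x|\le s/2$, can be continued to the index $n(s)$, and every continuation satisfies*
$$x_n\in S_n,\quad |x_n-\bar x|\le6s\quad(n(s)\le n\le N),\qquad\sum_{n=n(s)}^{N-1}\mu_n\le s.\tag{5.3}$$
*If $|\bar x|<1$, the hypotheses hold with $S_n=H_n$, $\omega_n=0$ and suitable $\rho,M$. In this case the steps satisfy $(y_n,v_n)\in U_n$ and $\Gamma(y_n)\ge\Gamma(\bar x)/2$.*

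*Proof.* Take $s\le\min\{\rho/6,1/(18M),1/8\}$, and choose a large $n(s)$ with
$$|\bar x-\Pi_{n(s)}\bar x|+\sum_{m\ge n(s)}(\varepsilon_m+\omega_m)\le s/2.$$
Suppose that the conclusions hold down to the index $n+1>n(s)$, and make one more step. With $w_m=x_{m+1}-x_m-v_m$ we have $x_N=x_n+\sum_{m=n}^{N-1}(v_m+w_m)$.

Apply $I-\Pi_n$. This annihilates $x_n$ and fixes the mutually orthogonal vectors $v_m$. Also $|(I-\Pi_n)w_n|\le\varepsilon_n$, since $y_n-x_n\in H_n$. By (5.2),
$$\Big(\sum_{m=n}^{N-1}|v_m|^2\Big)^{1/2}\le|x_N-\Pi_nx_N|+\sum_{m\ge n}\varepsilon_m+2\sum_{m=n+1}^{N-1}\mu_m\le3s.$$
Hence $\sum_{m=n}^{N-1}\mu_m\le9Ms^2+s/2\le s$. In particular $x_n\in S_n$, and (5.2) gives $|x_n-\bar x|\le6s$. This completes the induction.

Now let $|\bar x|<1$ and $\beta=\Gamma(\bar x)/2$. If $|x_{n+1}-\bar x|\le\rho$, every $(y,v)\in H_{n+1}$ within $\varepsilon_n$ of $x_{n+1}$ satisfies
$$|y|\le|\bar x|+\rho+\varepsilon_n,\qquad |v|\le|\bar x-\Pi_n\bar x|+\rho+\varepsilon_n.$$
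For small $\rho$ and large $n$, these points lie in $U_n$ and have $\Gamma(y)\ge\beta$. Proposition 4.5(2) and Lemma 4.4 give the hypotheses with $M=128/\beta^2$. □

**Theorem 5.2.** *For every $\xi\in H$, the set of minimizers of $F-\langle\xi,\cdot\rangle$ on $\mathbb B$ contains exactly one unit vector.*

*Proof.* This set $\Phi$ is nonempty and convex. If it lies in the unit sphere, it is a singleton. So assume that it contains a point $w$ with $|w|<1$. Let $L$ be the affine function with gradient $\xi$ and $L(w)=F(w)$. Then $L\le F$ on $\mathbb B$ and $\Phi=\{x\in\mathbb B:F(x)=L(x)\}$.

*Step 1: a sequence of multipliers.* Let $x^N_N$ minimize $f_N-L+|\cdot-w|^2$ on $\mathbb B\cap H_N$. Comparison with $\Pi_Nw$ and uniform convergence show that $x_N^N\to w$. The first-order condition then gives $\nabla f_N(x_N^N)\to\xi$.

By Lemma 5.1 there are an index $n_0$ and, for large $N$, descents $(x_n^N)_{n_0\le n\le N}$ through the sets $U_n$. Applying (5.3) with arbitrarily small $s$ gives
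$$\lim_{n\to\infty}\limsup_{N\to\infty}|x_n^N-w|=0.\tag{5.4}$$

Let $L_n^N$ be the tangent of $f_n$ at $x_n^N$. By Proposition 4.5(1), the affine function $L_{n+1}^N+\frac{\varepsilon_n}2|\nabla L_{n+1}^N|^2$ supports $G_n$ at $z_n(x_{n+1}^N)$. By Lemmas 4.2 and 4.4, $L_n^N$ is a multiplier of it, and $|\nabla L_{n+1}^N-\nabla L_n^N|\le\varepsilon_n$.

For fixed $n$, the gradients lie in the compact set $Q_n$ and the constant terms are bounded. A diagonal subsequence in $N$ therefore gives affine limits $L_n\le f_n$ on $H_n$. Write $\xi_n=\nabla L_n$ and $\eta_n=f_n-L_n$. Then $\xi_{n+1}\in Z_{n+1}$, $|\xi_n-\xi|\le\sum_{m\ge n}\varepsilon_m$, and $L_n$ is a multiplier of
$$L_n':=L_{n+1}+\frac{\varepsilon_n}2|\xi_{n+1}|^2.$$
By (5.4), $L_n(\Pi_nw)\to F(w)$. Consequently,
$$\sup_{\mathbb B\cap H_n}|\eta_n-(F-L)|\to0.\tag{5.5}$$

*Step 2: approximation of $\Phi$ by faces.* Consider any step from $x_{n+1}$ with $n\ge n_0$. By Proposition 4.5(1) and (4.5),
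$$\eta_{n+1}(x_{n+1})=(G_n-L_n')(y_n,v_n)+\frac{\varepsilon_n}2\big|\nabla f_{n+1}(x_{n+1})-\xi_{n+1}\big|^2\ge(1-\mu_n)\eta_n(x_n).\tag{5.6}$$
Put $\Phi_n=\{\eta_n=0\}$. We claim that
$$d_{\Phi_n}(\bar x)\to0\quad\text{for every }\bar x\in\Phi.\tag{5.7}$$

First let $|\bar x|<1$, and take descents from $\Pi_N\bar x$ as in Lemma 5.1. Fix $n\ge n(s)\ge n_0$. By (5.3), (5.5) and (5.6), the points of index $n$ of these descents satisfy
$$(1-s)\eta_n(x_n)\le\eta_N(\Pi_N\bar x)\to0\qquad(N\to\infty).$$
Any of their weak cluster points lies in $\Phi_n$, within $6s$ of $\bar x$. This proves (5.7) in this case. A unit vector $\bar x\in\Phi$ is a limit of points of the segment $[w,\bar x)$, so (5.7) holds in general.

From now on $n$ is large. Then $\Phi_n$ is nonempty, so it equals $\Phi_{f_n}(\xi_n)$, where $\xi_n\in Z_n$. It also contains a point with $\Gamma\ge\beta:=\Gamma(w)/2$.

*Step 3: a summable error.* Let $d_i$ be the numbers (4.4) for $L_n$. Call $i$ *free* if $d_i=0$, that is, if $P_{n,i}$ meets $\Phi_n$. Testing (4.4) with the point just mentioned gives $d_i\le\delta_i/\beta$.

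A step is possible from every $x_{n+1}\in\Phi_{n+1}$. By (5.6), it falls under the equality case of Lemma 4.2, and $x_n\in\Phi_n$ if $\mu_n<1$. For free $i$, (4.8) gives $b_i=k_i=0$ and $a_i=\alpha_i$. For the other indices, $\kappa_i=k_i/(16d_i)$ does not depend on $x_{n+1}$. Put $\chi_n=8\sum_{d_i>0}\kappa_i^2$. Since $\alpha_i=8\kappa_i^2m_i(y_n)$, (4.8) yields
$$\sum_{d_i>0}(a_i+b_i)\le\sum_{d_i>0}\Big(\alpha_i+\frac{|k_iv_{n,i}|}{2\delta_i}\Big)\le2\Big(1+\frac1\beta\Big)\chi_n=:\omega_n.\tag{5.8}$$

By (5.7), for all large $N$ we can start a descent at a point of $\Phi_N$ within $s/2$ of $w$. By Lemma 5.1 it has $\sum\mu_n\le s$ and $\Gamma(y_n)\ge\beta$, and so it stays in the sets $\Phi_n$. Along it, $\mu_n\ge\sum_i\alpha_i\ge\beta\chi_n/2$. Letting $N\to\infty$, we conclude that $\sum_n\omega_n<\infty$.

*Step 4: existence of a unit vector.* By Lemma 2.5(1), there is $\tau_n\in\Phi_n\cap O_n$ such that every $P_{n,i}$ with $i$ free lies in $\tau_n+\varepsilon_n\mathbb B$. Make a step from $\tau_{n+1}$. The definition of $O_{n+1}$ and (5.8) give
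$$\sum_{i\text{ free}}a_i=\sum_{i\text{ free}}\alpha_i>1-\varepsilon_n-\omega_n.\tag{5.9}$$
Hence $|y_n-\tau_n|\le3\varepsilon_n+2\omega_n$, and
$$|\tau_{n+1}-\tau_n-v_n|\le4\varepsilon_n+2\omega_n.$$

These errors are summable and $|\tau_n|<1$. So the orthogonal series $\sum v_n$ has bounded partial sums and converges. It follows that $\tau_n$ and $y_n$ converge to a common limit $\tau$, and $\tau\in\Phi$ by (5.5). For large $n$, (5.9) gives
$$\frac12\le\sum_i\alpha_i\le\frac{8|v_n|^2}{1-|y_n|}.$$
Since $v_n\to0$, we get $|\tau|=1$.

*Step 5: uniqueness.* Suppose that $u\in\Phi$ is a unit vector different from $\tau$, and put $2b=1-\langle u,\tau\rangle>0$. For large $n$, consider a step from $x_{n+1}\in\Phi_{n+1}$ with $|x_{n+1}-u|\le b/2$. We have
$$|y_n-u|\le b/2+\varepsilon_n+|u-\Pi_nu|,$$
and $|p_i-\tau_n|\le\varepsilon_n$ for free $i$. Thus $m_i(y_n)\ge b$ for every free $i$, and by (5.8),
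$$\mu_n\le\frac8b|v_n|^2+\omega_n.$$
So Lemma 5.1 applies with $\bar x=u$ and $S_n=\Phi_n$.

By (5.7), choose $x_N\in\Phi_N$ with $x_N\to u$. Fix a small $s\le1/8$ and descend to $n(s)$. By (4.3) and $\Gamma(x_n)\ge\gamma_n$,
$$\Gamma(x_{n+1})\ge(1-\mu_n)^2\Gamma(x_n)-4\varepsilon_n\ge(1-2\mu_n-4\varepsilon_02^{-n})\,\Gamma(x_n).$$
Multiplying these inequalities gives
$$\Gamma(x_N)\ge(1-2s-4\varepsilon_0)\gamma_{n(s)}>0$$
for all large $N$. This contradicts $\Gamma(x_N)\to\Gamma(u)=0$. □

We now prove the main result.

**Theorem 5.3.** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $\varepsilon>0$. There are an open convex set $\Omega$ with $B(0,1)\subset\Omega\subset B(0,1+\varepsilon)$ and a compact set $\Sigma\subset\varepsilon\mathbb B$ such that the nonconvex set $K=H\setminus\Omega$ has the following properties.*

1. *Every point of $H$ has exactly one nearest point in $K$.*
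2. *$K$ is $1$-prox-regular, and for every $z\in\partial\Omega$ there is a unit vector $\nu$ with*
$$B(z-\nu,1)\subset\Omega\subset B\big(z-(1+\varepsilon)\nu,\,1+\varepsilon\big).$$
3. *$P_K$ is locally Lipschitz on $H\setminus\Sigma$.*

*Proof.* Identify $H$ with the space constructed above, and subtract a constant so that $F(0)=0$. The function $g=(F+\iota_{\mathbb B})^*$ is convex and $1$-Lipschitz, and $|g(u)-|u||\le\varepsilon_0$. By Theorem 5.2, $\partial g(u)$ contains exactly one unit vector $\tau(u)$. By Lemma 2.3, $K_0=\{g\ge1\}$ is Chebyshev.

The optimality condition for $\tau(u)$ reads $u=\zeta+a\tau(u)$, with $\zeta\in\partial F(\tau(u))$ and $a\ge0$. By (5.1), $a\ge d_Q(u)$. For two points $u,u'$, monotonicity of $\partial F$ gives
$$\langle u-u',\tau(u)-\tau(u')\rangle\ge\frac{a+a'}2|\tau(u)-\tau(u')|^2.$$
Thus $\tau$, and with it $P_{K_0}$, is locally Lipschitz outside $Q$.

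To obtain the outer balls, we use inversion. Let
$$M=\{z/|z|^2:z\in K_0\},\qquad h(w)=\sup_{m\in M}|w-m|.$$
The function $h$ is convex and $1$-Lipschitz. Since $\frac12\mathbb B\setminus\{0\}\subset M\subset2\mathbb B$, we have $|w|+\frac12\le h(w)\le|w|+2$. Put $\Delta=h(w)^2-|w|^2\ge\frac14$ and $u=-w/\Delta$. For $m=z/|z|^2$, expansion gives
$$h(w)^2-|w-m|^2=\frac{\Delta}{|z|^2}\Big(|z-u|^2-\frac{h(w)^2}{\Delta^2}\Big).$$

The infimum of the left side over $z\in K_0$ is $0$, and the right side tends to $\Delta$ as $|z|\to\infty$. Hence $d_{K_0}(u)=h(w)/\Delta$. It follows that $w$ has exactly one farthest point $m(w)$ in $M$, the image of $P_{K_0}(u)$ under inversion. Moreover, $w=-u/(d_{K_0}(u)^2-|u|^2)$. For $u\in Q$ this denominator is at least $1/2$, so
$$\Sigma_0=\Big\{\frac{-u}{d_{K_0}(u)^2-|u|^2}:u\in Q\Big\}$$
is a compact subset of $\mathbb B$. The map $w\mapsto m(w)$ is locally Lipschitz outside $\Sigma_0$.

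The unit vector $\nu(w)=(w-m(w))/h(w)$ belongs to $\partial h(w)$. If $x$ is any unit vector in $\partial h(w)$, then $|w+x-m(w+x)|=h(w+x)=h(w)+1$. Equality in the triangle inequality forces $m(w+x)=w-h(w)x$. This point is farthest from $w$, so $x=\nu(w)$.

Let $R>3$. By Lemma 2.3, $K_R=\{h\ge R\}$ is Chebyshev, and its projection is locally Lipschitz outside $\Sigma_0$. On $\Sigma_0$ we have $d_{K_R}=R-h\ge R-3$. By Proposition 2.2(1), $K_R$ is $r$-prox-regular with $r=R-3$. Its complement $\Omega_R$ is open and convex, and $B(0,R-2)\subset\Omega_R\subset B(0,R)$.

Let $z\in\partial\Omega_R$. By the definition of $h$,
$$\Omega_R\subset B(m(z),R)=B(z-R\nu(z),R).$$
For $w\in\Omega_R$, prox-regularity gives $B(P_{K_R}(w)-r\nu(w),r)\subset\Omega_R$. Letting $w\to z$, where $\nu$ is continuous, we obtain $B(z-r\nu(z),r)\subset\Omega_R$.

Finally choose $r=3/\varepsilon$, so that $R/r=1+\varepsilon$, and put $\Omega=\Omega_R/r$ and $\Sigma=\Sigma_0/r$. □

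**Corollary 5.4.** *Let $X$ be reflexive, smooth and strictly convex, and suppose that it contains a subspace isometric to $\ell^2$. Let $\varphi\equiv0$ and $r,t>0$, $\theta\ge0$. The following are equivalent.*

1. *There is a nonconvex set $K\subset X$, $V$-uniformly prox-regular with constant $r$, such that all values of $\pi_K$ are nonempty and all values of $T_{t,\theta}$ are singletons.*
2. *$2t\theta=1$.*

*Proof.* Corollary 3.2 gives (1)⇒(2). Conversely, let $Y\subset X$ be isometric to $\ell^2$, take $\Omega\subset Y$ from Theorem 5.3, and put $K=r(Y\setminus\Omega)$. For $u,y\in Y$ we have $V(Ju;y)=|u-y|^2$. Identifying $Y^*$ with $Y$, we also have $\pi_K(x^*)=\{P_K(x^*|_Y)\}$. So all values of $T_{t,\theta}=\pi_K\circ J$ are singletons.

If $u^*$ is a $V$-proximal normal to $K$ at $u$, then $u^*|_Y$ is a proximal normal in $Y$ of norm at most $\|u^*\|$. As $K$ is $r$-prox-regular in $Y$, the inequality of Definition 2.1 follows. □

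**Remark 5.5.** Corollary 5.4 covers every infinite-dimensional Hilbert space. It also covers $L^p[0,1]$ for $1<p<\infty$, where independent Gaussian variables span an isometric copy of $\ell^2$. The boundary in Theorem 5.3 has a Lipschitz unit normal; no higher smoothness is claimed. We have not decided whether Corollary 3.2 holds for $2t\theta>1$ without the existence of generalized projections.

## Use of AI tools declaration

This article was produced by an AI system.
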